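\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.5cm,right=3cm]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\toP}{\overset{\mathbb{P}_0}{\longrightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\longrightarrow}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Contrast estimation for fully observed hypoelliptic diffusions:\\ a short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameters of a hypoelliptic diffusion are estimated at three different rates, and the existing analyses of contrast estimators treat these rates one after another. We consider the local linearization estimator of Melnykova (2020) for a two-dimensional ergodic system, observed in both coordinates with time step $\Delta_n$, where $n\Delta_n\to\infty$ and $n\Delta_n^2\to0$. We give a short proof of its consistency and joint asymptotic normality. The proof rests on one quadratic expansion of the contrast, valid on the whole parameter set. Consistency and the three rates follow from a single inequality, and the limit law follows by completing a square. The structural assumption originally placed on the first drift is not needed. The original statement contains a misplaced factor in the contrast and two incorrect variances, which we correct.
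\end{abstract}

\textit{Keywords:} parametric inference, hypoelliptic diffusions, contrast estimator, mixed rates of convergence

\section{Introduction}

In many stochastic models of neurons and of mechanical systems, noise acts on one variable and reaches the other only through the drift. Such a diffusion can have a smooth transition density although its diffusion matrix is singular, and it is then called hypoelliptic. Two features complicate its estimation. The Euler scheme has no density, so a finer scheme is required. Moreover, over a step of length $\Delta$ the two coordinates have variances of orders $\Delta^3$ and $\Delta$, so the parameters act on the data at very different scales.

We work with the system
\begin{equation}\label{eq:system}
\begin{cases}
dX_t=a_1(X_t,Y_t;\theta^{(1)})\,dt,\\
dY_t=a_2(X_t,Y_t;\theta^{(2)})\,dt+b(X_t,Y_t;\sigma)\,dW_t,
\end{cases}
\end{equation}
where $W$ is a real Brownian motion for a filtration $(\mathcal F_t)$ and the initial value is bounded and $\mathcal F_0$-measurable. The process $Z=(X,Y)^T$ is observed at times $i\Delta_n$, $0\le i\le n$. The aim is to show that a Gaussian contrast estimates $\theta^{(1)}$, $\theta^{(2)}$ and $\sigma$ with asymptotically normal errors, at the rates $\sqrt{n/\Delta_n}$, $\sqrt{n\Delta_n}$ and $\sqrt n$.

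We first recall what is known. The elliptic case is treated by \cite{Kessler}, and the case $a_1=y$ by \cite{Pokern} and \cite{ST}. For system \eqref{eq:system}, \cite{DS} use one contrast for each coordinate. \cite{Mel} introduces a single contrast based on local linearization. The main result of that paper, its Theorems 1 and 2, is the consistency and asymptotic normality of the minimizer. (All references are to the final arXiv version.) Its proof computes three limits of the contrast under three normalizations. It establishes the limit law for $\theta^{(1)}$ first, and then carries the estimator of $\theta^{(1)}$ through the contrast and its first two derivatives to reach the other parameters.

The closest later work is \citet[Section 6]{GY20}, which proves joint asymptotic normality in any dimension for a slightly different contrast; see also \cite{GY21}. \cite{IBG}, \cite{IB} and \cite{UYY} use higher-order contrasts to weaken the condition $n\Delta_n^2\to0$. These papers cover more models than we do. Their arguments also go through the groups of parameters in turn, with intermediate rates for some groups needed to treat the others. The simplified general theory of \cite{Yos} is likewise applied to one rate at a time (see Remark 2.1 there).

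In this paper we remove that succession of steps. Let $u$ be the vector of the three parameter errors, each multiplied by its own rate. We show that, on the whole parameter set, the increment of the contrast is a coercive quadratic term in $u$ plus a linear term with tight coefficients. The minimizing $u$ is therefore tight, which gives consistency and all three rates at once. There is no preliminary consistency proof, no intermediate rate and no plug-in step, and the Hessian of the contrast is never computed. We also dispense with the assumption of \cite{Mel} that $a_1$ is affine in $\theta^{(1)}$ with $\partial_ya_1$ free of $\theta^{(1)}$, and with the time-uniform moment bounds of \cite{GY20}. Only textbook results are used without proof.

Several ingredients are borrowed. The splitting of the noise into two independent parts appears in \cite{Pokern}, and the corresponding splitting of the contrast in \cite{PSD}. The cancellation \eqref{eq:cancel} below also underlies the calculations of \cite{GY20} and \cite{IB}. Bounding a family of martingales by Sobolev's inequality is standard in quasi-likelihood analysis \citep{Yos}. Completing the square is the classical device of \citet[proof of Theorem 5.23]{vdV}. Our contribution is the global expansion of Lemma \ref{lem:main}, in which the three rates are handled together.

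The statement of \cite{Mel} cannot be proved literally as printed. The contrast is defined there in words as $-2$ times the log-likelihood of the scheme, but the displayed formula has an extra factor $1/2$ on the quadratic term, which makes the estimator of $\sigma$ inconsistent. The variances displayed for $\theta^{(1)}$ and $\sigma$ are also incorrect. We follow the definition in words and prove the theorem with the same rates, the same sampling conditions and the correct variances. These agree with the variances in \cite{GY20}.

Section \ref{sec:model} lists the assumptions. Section \ref{sec:discrete} studies the residuals of the scheme, and Section \ref{sec:estimation} states the results on the estimator. Section \ref{sec:examples} shows on examples that the corrections are necessary, and Section \ref{sec:conclusions} concludes. The results of Section \ref{sec:estimation} are proved in the Appendix.

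\section{Models and assumptions}\label{sec:model}

Write $\theta=(\theta^{(1)},\theta^{(2)},\theta^{(3)})$ with $\theta^{(3)}=\sigma$. Each of the three blocks may be a vector, and $\theta$ ranges over a compact set $\Theta=\Theta_1\times\Theta_2\times\Xi\subset\R^d$. The true value is $\theta_0$, and all probabilities are computed under its law $\mathbb P_0$. For a function $F(z;\theta)$ we put
\[
F_0=F(\cdot\,;\theta_0),\qquad \delta F=F-F_0,\qquad \delta\theta=\theta-\theta_0 .
\]
We call $F$ \emph{regular} if it is smooth on $\R^2\times U$, for a neighbourhood $U$ of $\Theta$, and if $F$ and each of its partial derivatives have polynomial growth in $z$, uniformly in $\theta$. Set $c=\partial_ya_1$ and define the column vectors
\[
\gamma_1=\Big(\frac{\sqrt{12}\,\partial_{\theta^{(1)}}a_1}{bc}\Big)_0,\qquad
\gamma_2=\Big(\frac{\partial_{\theta^{(2)}}a_2}{b}\Big)_0,\qquad
\gamma_3=\Big(\frac{2\,\partial_\sigma b}{b}\Big)_0 .
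\]
We assume the following.
\begin{itemize}
\item[\textbf{A1}] We have $b>0$ and $c\neq0$, and the functions $a_1,a_2,b,1/b,1/c$ are regular.
\item[\textbf{A2}] The functions $a_1,a_2,b$ are globally Lipschitz in $z$.
\item[\textbf{A3}] There is a probability measure $\nu_0$ with finite moments of all orders such that, for every continuous $F$ of polynomial growth, $T^{-1}\int_0^TF(Z_t)\,dt\to\nu_0(F)$ in probability as $T\to\infty$.
\item[\textbf{A4}] If $\delta a_1$, $\delta a_2$ or $\delta b$ vanishes $\nu_0$-almost everywhere, then the corresponding block of $\delta\theta$ is zero. The point $\theta_0$ is interior to $\Theta$, and the three matrices $\I_j=\nu_0(\gamma_j\gamma_j^T)$ are invertible.
\end{itemize}
These are the assumptions (A1)--(A4) of \cite{Mel}, with polynomial growth in place of bounded derivatives and with the tacit conditions written out. That paper applies its Lemma 4, which requires polynomial growth, to functions with $b$ and $c$ in the denominator. It uses identifiability through integrals against $\nu_0$. It sets the gradient of the contrast to zero at the estimator, and its statement inverts Gram matrices of the same gradients as ours. Its last assumption is needed here only in Section \ref{sec:fixed}:
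\begin{itemize}
\item[\textbf{A5}] $a_1(z;\theta^{(1)})=f(z)+g(x)^T\theta^{(1)}$.
\end{itemize}

Throughout the paper,
\[
\Delta=\Delta_n\le1,\qquad \eps=\sqrt\Delta,\qquad n\Delta\to\infty,\qquad n\Delta^2\to0 .
\]
Let $t_i=i\Delta$, $Z_i=Z_{t_i}$, $\E_i=\E[\,\cdot\mid\mathcal F_{t_i}]$ and $\|V\|_k=(\E_i|V|^k)^{1/k}$. Sums over $i$ run from $0$ to $n-1$, and $\nu_n(F)=n^{-1}\sum_iF(Z_i;\theta)$. The symbol $O(r)$ denotes a quantity bounded by $Cr(1+|Z_i|)^C$, with $C$ independent of $i$, $n$ and $\theta$. The symbols $O_P$ and $o_P$ have their usual meaning. Apart from the existence of the solution, (A2) is used only through the bound
\begin{equation}\label{eq:growth}
\sup_{t_i\le t\le t_{i+1}}\|Z_t\|_k=O(1)\qquad\text{for all }k\ge2
\end{equation}
\citep[Problem 5.3.15]{KS}.

A regular function can be multiplied by a smooth cut-off, equal to $1$ near $\Theta$, in the blocks on which it depends. We may therefore regard it as defined for all $\theta\in\R^d$, and Taylor's formula gives
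\begin{equation}\label{eq:factor}
\delta F=(DF)^T\delta\theta,\qquad DF=\int_0^1\partial_\theta F(z;\theta_0+r\,\delta\theta)\,dr .
\end{equation}
Here $DF$ is regular, and we keep only the blocks on which $F$ depends. In the same way, if $F$ and $\partial_\theta F$ vanish at $\theta_0$, then $F=\delta\theta^TG\,\delta\theta$ with $G$ regular, symmetric and $G_0=\frac12(\partial_\theta^2F)_0$.

\section{Discrete model}\label{sec:discrete}

\subsection{The local linearization scheme and its residuals}

Let $L=a_1\partial_x+a_2\partial_y+\frac12b^2\partial^2_{yy}$ be the generator at the parameter $\theta$, and $L_0$ the generator at $\theta_0$. The scheme of \cite{Mel} replaces the law of $Z_{i+1}$ given $Z_i=z$ by the Gaussian law with mean and covariance
\[
\bar A=\begin{pmatrix}x+\Delta a_1+\frac{\Delta^2}2La_1\\[2pt] y+\Delta a_2+\frac{\Delta^2}2La_2\end{pmatrix},
\qquad
\Sigma=b^2\begin{pmatrix}c^2\Delta^3/3&c\Delta^2/2\\ c\Delta^2/2&\Delta\end{pmatrix}.
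\]
One checks that $\Sigma^{-1}=\Gamma^T\Gamma$, where
\[
\Gamma=\frac1{b\eps}\begin{pmatrix}\sqrt{12}/(c\Delta)&-\sqrt3\\0&1\end{pmatrix}.
\]
From now on, a function written without its state argument is evaluated at $Z_i$. The standardized residual at the true parameter is
\[
\xi_i=(\xi_{i,1},\xi_{i,2})^T=\Gamma_0\,(Z_{i+1}-\bar A_0).
\]

\begin{prop}[Moments of the residuals]\label{prop:moments}
Under (A1)--(A2),
\[
\E_i\xi_i=O(\Delta),\qquad \E_i[\xi_i\xi_i^T]=I_2+O(\Delta),\qquad \|\xi_i-\eta_i\|_k=O(\eps)\quad(k\ge2),
\]
where $\eta_i$ is a standard Gaussian vector independent of $\mathcal F_{t_i}$.
\end{prop}

\begin{proof}
Let $F$ be regular and $t\in[t_i,t_{i+1})$. All integrals in this proof are over that interval. It\^o's formula, the Burkholder--Davis--Gundy inequality and \eqref{eq:growth} give
\begin{equation}\label{eq:ito}
\E_iF(Z_t)-F(Z_i)=O(\Delta),\qquad \|F(Z_t)-F(Z_i)\|_k=O(\eps).
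\end{equation}
With $\tau_t=(t_{i+1}-t)/\Delta$, integration by parts gives
\begin{equation}\label{eq:parts}
\int F(Z_t)\,dt-\Delta F(Z_i)=\Delta\int\tau_t\,\big[L_0F(Z_t)\,dt+(b_0\partial_yF)(Z_t)\,dW_t\big].
\end{equation}
In the rest of the proof $\theta=\theta_0$. By \eqref{eq:system}, and \eqref{eq:parts} with $F=a_1$,
\begin{align*}
X_{i+1}-\bar A_1&=\Delta\int\tau_t\,(bc)(Z_t)\,dW_t+\Delta\int\tau_t\,[La_1(Z_t)-La_1(Z_i)]\,dt,\\
Y_{i+1}-\bar A_2&=\int b(Z_t)\,dW_t+\int[a_2(Z_t)-a_2(Z_i)]\,dt-\tfrac{\Delta^2}2La_2(Z_i).
\end{align*}
By \eqref{eq:ito}, the terms following the stochastic integrals have norms $O(\eps^5)$ and $O(\eps^3)$ respectively. Hence
\[
\xi_i=\frac1\eps\int v_t\,dW_t+r_i,\qquad \|r_i\|_k=O(\Delta),\qquad
v_t=\frac{b(Z_t)}{b(Z_i)}\begin{pmatrix}\sqrt3\,\big(2\tau_t\,c(Z_t)/c(Z_i)-1\big)\\1\end{pmatrix}.
\]
This proves the first claim.

Replacing $Z_t$ by $Z_i$ in $v_t$ gives $e_t=(\sqrt3(2\tau_t-1),1)^T$, and $\int e_te_t^Tdt=\Delta I_2$. Thus $\eta_i=\eps^{-1}\int e_t\,dW_t$ is standard Gaussian and independent of $\mathcal F_{t_i}$. Since $\|v_t-e_t\|_k=O(\eps)$ by \eqref{eq:ito}, the third claim follows from the Burkholder--Davis--Gundy inequality.

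Finally, the first part of \eqref{eq:ito}, applied to $b^2$, $b^2c$ and $b^2c^2$, gives $\E_i[v_tv_t^T]=e_te_t^T+O(\Delta)$. The second claim follows from It\^o's isometry, the terms containing $r_i$ being $O(\Delta)$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Residuals at an arbitrary parameter}

We measure the distance from $\theta$ to $\theta_0$ by
\[
s=(s_1,s_2,s_3)=\big(\eps^{-1}\delta\theta^{(1)},\ \eps\,\delta\theta^{(2)},\ \delta\sigma\big).
\]
The letter $\lambda$ stands for any scalar, vector or matrix whose entries are finite sums of terms
\[
\eps^l\times(\text{a regular function})\times(\text{a coordinate of }s),\qquad l\in\{0,1,2,\dots\},
\]
where the regular functions do not depend on $n$. It may change from one occurrence to the next, and always $\lambda=O(|s|)$. By \eqref{eq:factor}, a regular function $F$ satisfies
\begin{equation}\label{eq:rules}
\begin{aligned}
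\delta F&=\eps\lambda&&\text{if its only parameter is }\theta^{(1)},\\
\delta F&=\lambda&&\text{if it does not depend on }\theta^{(2)},\\
\eps\,\delta F&=\lambda&&\text{in all cases.}
\end{aligned}
\end{equation}

\begin{prop}\label{prop:affine}
Assume (A1), and let $q=b_0/b$ and $p=qc_0/c$. For every $\theta\in\Theta$,
\[
\Gamma(Z_{i+1}-\bar A)=P\xi_i-m,\qquad\text{where}\quad
P=\begin{pmatrix}p&\sqrt3(p-q)\\0&q\end{pmatrix},\quad m=\Gamma\,\delta\bar A .
\]
Moreover, with $\mu=\big(\sqrt{12}\,\delta a_1/(\eps bc),\ \eps\,\delta a_2/b\big)^T$,
\[
\mu=\lambda,\qquad q-1=\lambda,\qquad m-\mu=\eps\lambda,\qquad p-q=\eps\lambda .
\]
\end{prop}

\begin{proof}
The identity holds because $\Gamma\Gamma_0^{-1}=P$. The claims on $\mu$, on $q-1=\delta q$ and on $p-q=-q\,\delta c/c$ follow from \eqref{eq:rules}. Multiplying out $\Gamma\,\delta\bar A$ gives
\begin{equation}\label{eq:m}
m=\mu+\frac{\sqrt3\,\eps}{bc}\big[\delta(La_1)-c\,\delta a_2\big]\begin{pmatrix}1\\0\end{pmatrix}
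+\frac{\eps^3}{2b}\,\delta(La_2)\begin{pmatrix}-\sqrt3\\1\end{pmatrix}.
\end{equation}
The last term is $\eps^2\lambda$. In the bracket, $\theta^{(2)}$ cancels:
\begin{equation}\label{eq:cancel}
\delta(La_1)-c\,\delta a_2=\delta\big(a_1\partial_xa_1+\tfrac12b^2\partial_yc\big)+(a_2)_0\,\delta c=\lambda .
\end{equation}
Hence $m-\mu=\eps\lambda$.
\end{proof}

\section{Parameter estimation}\label{sec:estimation}

\subsection{Contrast estimator}

Up to an additive constant, $-2$ times the log-likelihood of the scheme is
\begin{equation}\label{eq:contrast}
\Ln(\theta)=\sum_i\Big[(Z_{i+1}-\bar A)^T\Sigma^{-1}(Z_{i+1}-\bar A)+\log\det\Sigma\Big].
\end{equation}
The estimator $\hat\theta_n=(\hat\theta_n^{(1)},\hat\theta_n^{(2)},\hat\sigma_n)$ is any measurable minimizer of $\Ln$ over $\Theta$. Define the column vectors
\begin{align*}
u=u(\theta)&=\sqrt n\,s=\Big(\sqrt{n/\Delta}\;\delta\theta^{(1)},\ \sqrt{n\Delta}\;\delta\theta^{(2)},\ \sqrt n\;\delta\sigma\Big),\\
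S_n&=\frac1{\sqrt n}\sum_i\Big(\gamma_1\,\xi_{i,1},\ \gamma_2\,\xi_{i,2},\ \gamma_3\,\big(\tfrac12|\xi_i|^2-1\big)\Big),
\end{align*}
and the matrix $\I=\diag(\I_1,\I_2,\I_3)$.

A fixed error in $\theta^{(1)}$, $\sigma$ or $\theta^{(2)}$ changes the contrast by an amount of order $n/\Delta$, $n$ or $n\Delta$ respectively. A remainder that is merely negligible on one of these scales can dominate the next, which is why the usual proofs proceed in stages. In the following lemma the remainder is instead bounded in terms of $|u|$ itself.

\begin{lemma}\label{lem:main}
Assume (A1)--(A4). There are a continuous deterministic matrix function $\I(\theta)$ with $\I(\theta_0)=\I$, a constant $\kappa>0$, and random variables $\rho_n=o_P(1)$ and $C_n=O_P(1)$ not depending on $\theta$, such that for all $\theta\in\Theta$
\[
\Ln(\theta)-\Ln(\theta_0)=u^T\I(\theta)u-2u^TS_n+R_n(\theta),
\]
where $u=u(\theta)$ and
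\[
u^T\I(\theta)u\ge\kappa|u|^2,\qquad |R_n(\theta)|\le\rho_n|u|^2+C_n\,(|\delta\theta|+\eps)\,|u| .
\]
\end{lemma}

The main result is a direct consequence. Both proofs are in the Appendix.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4), $n\Delta_n\to\infty$ and $n\Delta_n^2\to0$. Then $\hat\theta_n\toP\theta_0$ and
\[
\begin{pmatrix}\sqrt{n/\Delta_n}\,(\hat\theta^{(1)}_n-\theta^{(1)}_0)\\[2pt]\sqrt{n\Delta_n}\,(\hat\theta^{(2)}_n-\theta^{(2)}_0)\\[2pt]\sqrt n\,(\hat\sigma_n-\sigma_0)\end{pmatrix}
=\I^{-1}S_n+o_P(1)\toD\mathcal N\big(0,\diag(\I_1^{-1},\I_2^{-1},\I_3^{-1})\big),
\]
where, with all functions taken at $\theta_0$ and $v^{\otimes2}=vv^T$,
\[
\I_1=12\int\frac{(\partial_{\theta^{(1)}}a_1)^{\otimes2}}{b^2(\partial_ya_1)^2}\,d\nu_0,\qquad
\I_2=\int\frac{(\partial_{\theta^{(2)}}a_2)^{\otimes2}}{b^2}\,d\nu_0,\qquad
\I_3=4\int\frac{(\partial_\sigma b)^{\otimes2}}{b^2}\,d\nu_0 .
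\]
\end{theorem}

The three marginal statements are the corrected Theorems 1 and 2 of \cite{Mel}, here without (A5).

\subsection{Estimator with the rough parameters fixed}\label{sec:fixed}

In the proof of Theorem 1 of \cite{Mel}, $\theta^{(2)}$ and $\sigma$ are allowed to take arbitrary values. That theorem can therefore also be read as a statement on a minimizer $\tilde\theta_n^{(1)}$ of $\Ln(\cdot,\theta^{(2)},\sigma)$ over $\Theta_1$, with $(\theta^{(2)},\sigma)$ fixed and possibly wrong. The next result settles this reading. It is not used for Theorem \ref{thm:main}.

\begin{theorem}\label{thm:fixed}
Assume (A1)--(A5), $n\Delta_n\to\infty$ and $n\Delta_n^2\to0$. Fix $(\theta^{(2)},\sigma)\in\Theta_2\times\Xi$, and put $J_k=\nu_0(q^k\gamma_1\gamma_1^T)$ and $\beta=3(1-q^2)\,g\,\partial_yc/c^2$. Then $\tilde\theta_n^{(1)}$ is consistent, and
\[
\Delta_n^{-1}(\tilde\theta_n^{(1)}-\theta_0^{(1)})\toP-J_2^{-1}\nu_0(\beta).
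\]
If $\beta\equiv0$, in particular if $\sigma=\sigma_0$ or if $a_1$ is affine in $y$, then
\[
\sqrt{n/\Delta_n}\,(\tilde\theta_n^{(1)}-\theta_0^{(1)})\toD\mathcal N\big(0,J_2^{-1}J_4J_2^{-1}\big).
\]
\end{theorem}

When $\nu_0(\beta)\ne0$, the error multiplied by $\sqrt{n/\Delta_n}$ grows like $\sqrt{n\Delta_n}$. Asymptotic normality around $\theta_0^{(1)}$ with an arbitrary fixed $\sigma$ is thus false in general.

\section{Examples}\label{sec:examples}

Consider the system
\[
dX_t=(\theta^{(1)}-X_t+\phi(Y_t))\,dt,\qquad dY_t=(\theta^{(2)}-Y_t)\,dt+\sigma\,dW_t,
\]
with $\Theta=[-1,1]^2\times[\frac12,2]$ and $\theta_0=(0,0,1)$. Both choices of $\phi$ below satisfy (A1)--(A5), as well as the assumptions printed in \cite{Mel}. For (A3), note that the stationary solution is a functional of the past of an ergodic Ornstein--Uhlenbeck process and has all moments, and that any solution driven by the same noise approaches it exponentially fast.

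\paragraph{The variances.} Take $\phi(y)=y$. Theorem \ref{thm:main} gives the asymptotic variances $1/12$, $1$ and $1/4$. The formulas displayed in Theorems 1 and 2 of \cite{Mel} give $6$, $1$ and $2$ at $\sigma=\sigma_0$.

\paragraph{The factor $1/2$.} In the same model $\bar A$ does not involve $\sigma$. Up to a constant, \eqref{eq:contrast} has the form $\sigma^{-2}Q_n(\theta^{(1)},\theta^{(2)})+2n\log\sigma^2$. Halving $Q_n$ leaves the drift estimators unchanged and, with probability tending to one, halves $\hat\sigma_n^2$. With that factor, the estimator of $\sigma_0=1$ converges to $1/\sqrt2$.

\paragraph{A wrong fixed $\sigma$.} Take $\phi(y)=2y+\log\cosh y$. Then $g=1$, $c=2+\tanh y$ and $\partial_yc>0$. Hence $\nu_0(\beta)\neq0$ in Theorem \ref{thm:fixed} for every $\sigma\ne\sigma_0$.

\section{Conclusions}\label{sec:conclusions}

The asymptotics of the local linearization estimator come from two facts. At the true parameter, the standardized residuals are nearly Gaussian, and their first two conditional moments are correct up to $O(\Delta)$. A change of parameter acts on them by an affine map which differs from the identity by $O(|s|)$ on the whole parameter set. In the coordinate $s$, all the parameters are then estimated at the single rate $\sqrt n$.

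We have not treated the separate least squares estimator of \cite{Mel}, partial observations, or designs with $n\Delta_n^2\not\to0$. It would be natural to try the same expansion on the higher-order contrasts of \cite{IB}.

\section{Appendix}

\subsection{Auxiliary results}

Besides It\^o calculus, we use three classical results.
\begin{itemize}
\item \emph{Sobolev's inequality} \citep[Theorem 4.12]{AF}. If $B\subset\R^d$ is a closed ball, $k>d$ and $M\in C^1(B)$, then $\sup_B|M|^k\le C_{B,k}\int_B(|M|^k+|\partial_\theta M|^k)\,d\theta$.
\item \emph{Burkholder's inequality} \citep[Theorem 2.10]{HH}, combined with Jensen's. For martingale differences $V_i$ and $k\ge2$, we have $\E|n^{-1/2}\sum_iV_i|^k\le C_k\,n^{-1}\sum_i\E|V_i|^k$.
\item \emph{The martingale central limit theorem} \citep[Corollary 3.1 and the remarks after it]{HH}, with the Cram\'er--Wold device. Let $V_{n,i}$ be an array of vector martingale differences. If, in probability, $\sum_i\E_i[V_{n,i}V_{n,i}^T]$ tends to a deterministic matrix $V$ and $\sum_i\E_i|V_{n,i}|^4$ tends to $0$, then $\sum_iV_{n,i}\toD\mathcal N(0,V)$.
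\end{itemize}
Let $\zeta_i$ be the vector listing the entries of $\xi_i$ and of $\xi_i\xi_i^T-I_2$. Proposition \ref{prop:moments} gives $\E_i\zeta_i=O(\Delta)$ and $\|\zeta_i\|_k=O(1)$ for all $k\ge2$.

\begin{lemma}\label{lem:sums}
Assume (A1)--(A3). Let $F(z;\theta)$ and the vector functions $h_1(z),h_2(z),h_3(z)$ be regular. Then:
\begin{enumerate}
\item[(i)] $\sup_\Theta|\nu_n(F)-\nu_0(F)|\toP0$. In particular, an average over $i$ of terms $O(1)$ is $O_P(1)$.
\item[(ii)] $\sup_\Theta\big|n^{-1/2}\sum_iF(Z_i;\theta)\,\zeta_i\big|=O_P(1)$.
\item[(iii)] $n^{-1/2}\sum_i\big(h_1\xi_{i,1},\,h_2\xi_{i,2},\,h_3(\frac12|\xi_i|^2-1)\big)\toD\mathcal N\big(0,\diag_{j\le3}\nu_0(h_jh_j^T)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $\theta$, sum \eqref{eq:parts} over $i$ and divide by $T=n\Delta$:
\[
\frac1T\int_0^TF(Z_t)\,dt-\nu_n(F)=\frac\Delta T\int_0^T\tau_t\,L_0F(Z_t)\,dt+\frac\Delta T\int_0^T\tau_t\,(b_0\partial_yF)(Z_t)\,dW_t .
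\]
Since $0\le\tau_t\le1$, (A3) shows that the first term on the right is $O_P(\Delta)$ and that the second has quadratic variation $O_P(\Delta^2/T)$. Both tend to $0$ in probability, so $\nu_n(F)\toP\nu_0(F)$. Taking for $F$ a power of $1+|z|^2$ gives the claim on averages. The Lipschitz constant of $\theta\mapsto\nu_n(F)-\nu_0(F)$ is therefore $O_P(1)$, and the convergence is uniform on the compact set $\Theta$.

(ii) Replacing $\zeta_i$ by $\bar\zeta_i=\zeta_i-\E_i\zeta_i$ changes the supremum by $O_P(\sqrt n\,\Delta)=o_P(1)$. Fix an integer $k>d$ and a ball $B\supset\Theta$. Choose a positive polynomial $w$ such that
\[
(|F|^k+|\partial_\theta F|^k)(Z_i;\theta)\;\E_i|\bar\zeta_i|^k\le w(Z_i)\qquad\text{for all }\theta\in B .
\]
For $\ell>0$, let $\chi_i$ be the indicator of the event $\{\sum_{j\le i}w(Z_j)\le\ell n\}\in\mathcal F_{t_i}$, and put $M(\theta)=n^{-1/2}\sum_i\chi_iF(Z_i;\theta)\bar\zeta_i$. Sobolev's inequality, followed by Burkholder's for $M$ and $\partial_\theta M$, gives
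\[
\E\sup_B|M|^k\le C\,\E\Big[\frac1n\sum_i\chi_iw(Z_i)\Big]\le C\ell .
\]
All the $\chi_i$ equal $1$ when $\nu_n(w)\le\ell$. Hence
\[
\mathbb P_0\Big(\sup_\Theta\Big|n^{-1/2}\sum_iF(Z_i;\theta)\bar\zeta_i\Big|>\ell\Big)\le\mathbb P_0(\nu_n(w)>\ell)+C\ell^{1-k}.
\]
By (i), this is small for large $\ell$, uniformly in $n$.

(iii) For a standard Gaussian vector $\eta$ in $\R^2$, the vector $(\eta^T,\frac12|\eta|^2-1)$ is centred with covariance $I_3$. By Proposition \ref{prop:moments}, the vector $(\xi_i^T,\frac12|\xi_i|^2-1)$ therefore has conditional covariance $I_3+O(\eps)$. Its conditional mean is $O(\Delta)$ and its conditional fourth moment is $O(1)$. Centring the summands again costs $O_P(\sqrt n\,\Delta)$. By (i), their conditional covariances then add up to $\diag_j\nu_0(h_jh_j^T)+o_P(1)$, and their conditional fourth moments add up to $O_P(1/n)$. The martingale central limit theorem applies.
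\end{proof}

\subsection{Consistency and asymptotic normality of the contrast estimator}

\begin{proof}[Proof of Lemma \ref{lem:main}]
By Proposition \ref{prop:affine} and the relation $\det\Sigma/\det\Sigma_0=(pq)^{-2}$, the $i$-th term of $\Ln(\theta)-\Ln(\theta_0)$ is
\begin{equation}\label{eq:split}
|P\xi_i-m|^2-|\xi_i|^2-\log(p^2q^2)=K-2m^TP\xi_i+\tr\big[(P^TP-I_2)(\xi_i\xi_i^T-I_2)\big].
\end{equation}
Here, with $\psi(x)=x-1-\log x$,
\[
K=|m|^2+3(p-q)^2+\psi(p^2)+\psi(q^2).
\]

\textbf{The quadratic term.} By the mean value theorem and Proposition \ref{prop:affine},
\[
|\psi(p^2)-\psi(q^2)|\le|p^2-q^2|\,\max\big(|1-p^{-2}|,|1-q^{-2}|\big)=O(\eps|s|^2),
\]
because $p^{\pm1}$ and $q^{\pm1}$ are $O(1)$. The same proposition then gives
\[
K=\mu_1^2+\mu_2^2+2\psi(q^2)+O(\eps|s|^2)=\sum_{j=1}^3s_j^TG_js_j+O(\eps|s|^2).
\]
In this formula $G_1=12(Da_1)^{\otimes2}/(bc)^2$ and $G_2=(Da_2)^{\otimes2}/b^2$. The matrix $G_3$ comes from the second-order version of \eqref{eq:factor} for $2\psi(q^2)$, which vanishes with its gradient at $\sigma_0$. The $G_j$ are regular and do not depend on $n$. Moreover,
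\begin{equation}\label{eq:G}
G_j=q^2\gamma_j\gamma_j^T\qquad\text{whenever }\delta\theta^{(j)}=0 .
\end{equation}
For $j=3$ this holds because $\psi''(1)=1$ and, at $\sigma_0$, $q=1$ and $\partial_\sigma(q^2)=-\gamma_3$. Put $\I(\theta)=\diag_j\nu_0(G_j)$. This function is continuous and equals $\I$ at $\theta_0$. By Lemma \ref{lem:sums}(i), uniformly on $\Theta$,
\[
\sum_iK=u^T\I(\theta)u+o_P(1)\,|u|^2 .
\]

\textbf{Coercivity.} Each block of $u$ is a multiple of the same block of $\delta\theta$. It is thus enough to find, for each $j$, a constant $\kappa>0$ with
\[
(\delta\theta^{(j)})^T\nu_0(G_j)\,\delta\theta^{(j)}\ge\kappa\,|\delta\theta^{(j)}|^2\qquad\text{on }\Theta .
\]
By compactness, it is enough to do so near each point of $\Theta$. At a point with $\delta\theta^{(j)}=0$, the matrix $\nu_0(G_j)$ is positive definite by \eqref{eq:G}, (A4) and $q>0$, and it remains uniformly so nearby. At any other point the left side is positive by (A4), since for $j=1,2,3$ it equals
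\[
12\,\nu_0\big((\delta a_1)^2/(bc)^2\big),\qquad \nu_0\big((\delta a_2)^2/b^2\big),\qquad 2\,\nu_0\big(\psi(q^2)\big).
\]
Continuity again gives the bound nearby.

\textbf{The linear term.} The matrix $P$ is regular and $P-qI_2=\eps\lambda$. Therefore
\[
P^Tm=P^T\mu+\eps\lambda,\qquad P^TP-I_2=(q^2-1)I_2+\eps\lambda,
\]
where, by \eqref{eq:factor},
\[
\mu=\Big(\frac{\sqrt{12}\,(Da_1)^Ts_1}{bc},\ \frac{(Da_2)^Ts_2}{b}\Big)^T,\qquad q^2-1=(D(q^2))^Ts_3 .
\]
The last two terms of \eqref{eq:split} thus add up to $-2s^TH(Z_i;\theta,\eps)\,\zeta_i$, where the matrix $H$ is a polynomial in $\eps$ with regular coefficients. At $\theta_0$ we have $P=I_2$, and the coefficients of $s_1,s_2,s_3$ in the last display are $\gamma_1,\gamma_2,-\gamma_3$. Consequently,
\[
\frac1{\sqrt n}\sum_iH(Z_i;\theta_0,0)\,\zeta_i=S_n .
\]
By \eqref{eq:factor}, $H(z;\theta,\eps)-H(z;\theta_0,0)$ is a finite sum of regular functions, each multiplied by a coordinate of $\delta\theta$ or by a positive power of $\eps$. Applying Lemma \ref{lem:sums}(ii) to each of them gives, uniformly on $\Theta$,
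\[
-2s^T\sum_iH(Z_i;\theta,\eps)\,\zeta_i=-2u^TS_n+O_P(1)\,(|\delta\theta|+\eps)\,|u| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:sums}(iii), $S_n\toD\mathcal N(0,\I)$. Let $\hat u=u(\hat\theta_n)$.

\textbf{Consistency and rates.} Since $\Theta$ is bounded, Lemma \ref{lem:main} gives
\[
0\ge\Ln(\hat\theta_n)-\Ln(\theta_0)\ge(\kappa-\rho_n)\,|\hat u|^2-O_P(1)\,|\hat u| .
\]
Hence $\hat u=O_P(1)$. The three rates tend to infinity, so $\hat\theta_n\toP\theta_0$.

\textbf{Asymptotic normality.} Let $u^*=\I^{-1}S_n$, and define $\theta_n^*$ by $u(\theta_n^*)=u^*$. Since $u^*=O_P(1)$ and $\theta_0$ is interior, $\theta_n^*$ converges to $\theta_0$ and lies in $\Theta$ with probability tending to one. On that event, at both $\theta=\hat\theta_n$ and $\theta=\theta_n^*$, Lemma \ref{lem:main} reads
\[
\Ln(\theta)-\Ln(\theta_0)=(u-u^*)^T\I\,(u-u^*)-(u^*)^T\I\,u^*+o_P(1).
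\]
The inequality $\Ln(\hat\theta_n)\le\Ln(\theta_n^*)$ now gives $(\hat u-u^*)^T\I\,(\hat u-u^*)\le o_P(1)$. Thus $\hat u=\I^{-1}S_n+o_P(1)\toD\mathcal N(0,\I^{-1})$.
\end{proof}

\subsection{The estimator with the rough parameters fixed}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Under (A5) we have $c=c_0$. Hence $P=qI_2$, and $\Sigma$ does not depend on $\theta^{(1)}$. Let $m^*$ be the value of $m$ at $(\theta_0^{(1)},\theta^{(2)},\sigma)$. By \eqref{eq:m}, and \eqref{eq:factor} in the variable $\theta^{(1)}$ alone,
\[
m=m^*+Ns_1,\qquad N=\begin{pmatrix}q\gamma_1^T\\0\end{pmatrix}+\eps^2N',
\]
where $N'$ is a polynomial in $\eps$ with regular coefficients. By \eqref{eq:m} and \eqref{eq:cancel},
\[
m_1^*=\frac{\sqrt3\,\eps\,(b^2-b_0^2)\,\partial_yc}{2bc}+O(\eps^3),\qquad m_2^*=O(\eps),
\]
so that $N^Tm^*=\eps\beta+O(\eps^3)$. Put $u_1=\sqrt n\,s_1$ and $\tilde S_n=n^{-1/2}\sum_iq^2\gamma_1\xi_{i,1}$. Since $\sqrt n\,\eps^3\to0$, Lemma \ref{lem:sums}(i)--(ii) gives, uniformly on $\Theta_1$,
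\begin{align*}
\Ln(\theta^{(1)},\theta^{(2)},\sigma)&-\Ln(\theta_0^{(1)},\theta^{(2)},\sigma)
=\sum_i\big[\,|Ns_1|^2-2s_1^TN^T(q\xi_i-m^*)\big]\\
&=u_1^T\big(J_2+o_P(1)\big)u_1-2u_1^T\big(\tilde S_n-\sqrt{n\Delta}\,\nu_n(\beta)+o_P(1)\big).
\end{align*}
The matrix $J_2$ is positive definite by (A4), and $\tilde S_n\toD\mathcal N(0,J_4)$ by Lemma \ref{lem:sums}(iii).

If $\beta\equiv0$, the two steps of the preceding proof show that $u_1=J_2^{-1}\tilde S_n+o_P(1)$ at the minimizer. This is the second claim.

In general, divide the expansion by $n\Delta$ and put $v=u_1/\sqrt{n\Delta}=\delta\theta^{(1)}/\Delta$. It becomes
\[
v^T\big(J_2+o_P(1)\big)v+2v^T\big(\nu_0(\beta)+o_P(1)\big).
\]
The same two steps give $v=-J_2^{-1}\nu_0(\beta)+o_P(1)$ at the minimizer. This is the first claim, and it implies consistency.
\end{proof}

\end{document}
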